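\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\newcommand{\cmd}[1]{\mathsf{#1}}

\title{Universality of Mixed Equilibria in Cellular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a cellular game, identical players occupy the sites of $\Z^d$ and interact with their nearest neighbors. Suppose that there are finitely many strategies, each labeled with an observable action. The game displays a set $X$ if every mixed Nash equilibrium determines the actions of all players and $X$ is the set of resulting action profiles. We prove that in every dimension, including dimension one, a set is displayed by some game if and only if it is closed, translation invariant, and contains a constant profile. With real pay-offs, the number of strategies needed depends only on the dimension and the number of actions. With rational pay-offs, exactly those of these sets are displayed whose forbidden patterns can be enumerated by an algorithm. As consequences, the Geiger--Paz--Pearl axioms together with homogeneity are strongly complete for interchangeability of the actions of coalitions, and uniqueness and interchangeability of mixed equilibria are undecidable already on the line.
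\end{abstract}

\section{Introduction}

\paragraph{Cellular Games.}
Harjes and Naumov~\cite{hn13} proposed cellular games as a model of an infinite chain of identical rational agents. There is a player at each integer, and one pay-off function tells every player what she earns from her own strategy and those of her two neighbors. The basic question about the model is what relations between distant players such purely local incentives can enforce.

Naumov and Protzman~\cite{np14} studied this question through Nash's notion of interchangeability~\cite{n51}. Two players are interchangeable if any equilibrium strategy of the first occurs in some equilibrium together with any equilibrium strategy of the second. For each $n\ge1$, they built a game in which distinct players are interchangeable at every distance except $n$. For $n\ge3$ their game has $(n+1)^{2n-2}$ strategies. They used these games to axiomatize interchangeability of single players, and they suggested two-dimensional games as a further subject.

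Those results concern pure equilibria. If there are finitely many strategies, then the pure equilibria of a chain are the two-way infinite paths in a finite graph. Thus, the chain has finite memory. For instance, the set of distances at which interchangeability fails is eventually periodic.

\paragraph{Mixed Strategies.}
Nash defined interchangeability for mixed equilibria, and for them the memory of a chain is no longer finite. Suppose that a player has strategies {\em head} and {\em tail}, which pay nothing, and two more strategies. One pays a dollar if her left neighbor plays {\em head} and charges a dollar if her right neighbor does. The other does the opposite. She is content with {\em head} or {\em tail} only if her neighbors play {\em head} with exactly the same probability. In this way a real number can be passed along the chain.

We determine what this ability amounts to, on the lattice $\Z^d$ for every $d\ge 1$. All games in this paper have finitely many strategies. Each strategy is labeled with an {\em action}, the part of it that an outside observer sees. A game {\em displays} a set $X$ if in every mixed equilibrium each player takes one action with certainty, and $X$ is the set of action profiles that arise. It is easy to see that $X$ must be a {\em subshift}: the set of profiles that avoid some, possibly infinite, list of finite patterns. Also, $X$ must contain a constant profile, because the game has a symmetric equilibrium.

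Our main result, Theorem~\ref{main}, is that there are no other restrictions.
\begin{quote}
{\em Every subshift that contains a constant profile is displayed by a cellular game with real pay-offs. The number of strategies depends only on the dimension and the number of actions.}
\end{quote}
In fact, the pay-off table depends on the subshift only through five real numbers. By Theorem~\ref{main rational}, such a subshift is displayed by a game with {\em rational} pay-offs if and only if it is {\em effective}, meaning that some list of its forbidden patterns is recursively enumerable. In that theorem the number of strategies may depend on the subshift. For example, there is a one-dimensional game with rational pay-offs and actions $0$ and $1$ whose equilibria show exactly the sequences with no two ones at a prime distance.

\paragraph{Interchangeability.}
With real pay-offs, the primes in this example can be replaced by an arbitrary set $D$ of positive integers. The actions of two distinct players are then interchangeable exactly when their distance is not in $D$, and the number of strategies is bounded by an absolute constant.

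We prove a more general statement for finite coalitions of players. In strategic games without spatial structure, interchangeability of coalitions is axiomatized~\cite{nn11} by the axioms of Geiger, Paz, and Pearl~\cite{gpp91}. We show that, for actions in cellular games of any dimension, only translation invariance has to be added. Moreover, completeness holds in the strong form: every consistent set of formulas is true in a single game of bounded size (Theorem~\ref{completeness}). This theorem is about actions. For entire mixed strategies, we prove that interchangeability of two players, as well as uniqueness of equilibrium, is undecidable for one-dimensional games with rational pay-offs (Theorem~\ref{undecidable}).

\paragraph{Outline of the Proof.}
We first show that a game can enforce polynomial relations between finitely many real registers at adjacent sites. A register can easily store the list of forbidden patterns. The difficulty is to use the list. Every position must be checked against infinitely many patterns, while each site performs a bounded number of arithmetic operations. There is no first site at which a computation could start, and no spare dimension in which it could run.

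We therefore check patterns in large batches. An irrational rotation divides each axis into windows of infinitely many nested sizes. The contents of a window are encoded by a real key $\kappa$, and a single register adds up the numbers $1/(z+\kappa)$ modulo~$1$. The constant $z$ is chosen so that, for each window size, a short block of binary digits of this sum reveals whether any window of a long batch contains a forbidden pattern. Reading these digits takes few steps compared with the length of the batch. This leaves enough room to check all window sizes at once.

\paragraph{Universality and Simulation.}
For games with finitely many players, Datta~\cite{d03} showed that sets of totally mixed equilibria realize all real algebraic varieties. Levy~\cite{l16} and Vigeral and Viossat~\cite{vv16} realized all nonempty compact semialgebraic sets as projections of equilibrium sets. Our passage from polynomial relations to games is a simple homogeneous construction in the same spirit.

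The closest results in symbolic dynamics are the simulation theorems. Hochman~\cite{h09} showed that every effective subshift can be enforced by local rules with finitely many hidden states, at the cost of two extra dimensions. Aubrun and Sablik~\cite{as13} and Durand, Romashchenko, and Shen~\cite{drs12} reduced the cost to one dimension; see~\cite{bcr24} for later extensions. With finitely many hidden states, this last dimension cannot be removed. Theorem~\ref{system theorem} below shows that finitely many real registers with polynomial rules remove it, and that real coefficients give all subshifts, effective or not. Shifts with hidden states in an algebraic variety are studied in~\cite{ccp20}, where it is also observed that every subshift is obtained if hidden states and rules are completely arbitrary.

Several of our tools are borrowed. Real numbers serve as stacks in~\cite{m90} and as oracles in~\cite{ss94}. Sums of terms $1/(z+\kappa)$ are used to verify many table look-ups at once in cryptographic proof systems~\cite{h22}. To pass to rational pay-offs we use Hooper's recursion~\cite{h66}, in a reversible form like that of Kari and Ollinger~\cite{ko08}. Theorem~\ref{undecidable} is a counterpart for games of the undecidability of mortality for piecewise affine maps~\cite{bbkpt01}.

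Sections~\ref{syntax} and~\ref{axioms} contain the definitions and the axioms. Section~\ref{soundness} proves the easy directions of our theorems. Section~\ref{universality}, the main part of the paper, constructs the games. Section~\ref{completeness section} derives completeness, and Section~\ref{conclusion} lists some open questions.

\section{Syntax and Semantics}\label{syntax}

Fix a dimension $d\ge1$, and let $\e_1,\dots,\e_d$ be the standard basis of $\Z^d$. By $\|r\|$ we denote the distance from a real number $r$ to the nearest integer, and by $\equiv$ congruence modulo $1$.

\begin{definition}
A cellular game with a finite set of actions $\Sigma$ is a triple $(S,u,\rho)$, where
\begin{enumerate}
\item $S$ is a nonempty finite set of strategies,
\item $u:S^{2d+1}\to\mathbb R$ gives the pay-off of player $t\in\Z^d$ as a function of the strategies of players $t,t-\e_1,t+\e_1,\dots,t-\e_d,t+\e_d$,
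\item $\rho:S\to\Sigma$ assigns an action to each strategy.
\end{enumerate}
\end{definition}

A mixed profile $\langle\mu_t\rangle_{t\in\Z^d}$ consists of probability distributions on $S$, from which the players draw independently. It is an {\em equilibrium} if each player best responds, that is, if every strategy in the support of $\mu_t$ maximizes the expected pay-off of player $t$.

\begin{definition}
A game displays a set $X\subseteq\Sigma^{\Z^d}$ if
\begin{enumerate}
\item in each equilibrium, $\rho$ takes a single value $x_t$ on the support of each $\mu_t$,
\item $X$ is the set of all profiles $\langle x_t\rangle_{t\in\Z^d}$ obtained in this way.
\end{enumerate}
\end{definition}

A {\em pattern} is a function from a nonempty finite subset of $\Z^d$ to $\Sigma$. A {\em subshift} is the set of all $x\in\Sigma^{\Z^d}$ that contain no translate of any pattern from a given family. Equivalently, it is a closed translation invariant set. It is {\em effective} if the family can be chosen recursively enumerable.

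Formulas are built by implication from $\bot$ and atoms $A\parallel B$, where $A$ and $B$ are disjoint finite subsets of $\Z^d$.

\begin{definition}\label{true}
Let game $G$ display $X$. Then $G\vDash A\parallel B$ if for all $x',x''\in X$ some $x\in X$ agrees with $x'$ on $A$ and with $x''$ on $B$. The connectives have their usual meaning.
\end{definition}

\section{Axioms}\label{axioms}

The logical system consists of propositional tautologies, Modus Ponens, and the following axioms, in which $A,B,C$ are pairwise disjoint and $t\in\Z^d$:
\begin{enumerate}
\item Empty Set: $A\parallel\varnothing$,
\item Symmetry: $A\parallel B\to B\parallel A$,
\item Monotonicity: $A\parallel (B\cup C)\to A\parallel B$,
\item Exchange: $(A\cup B)\parallel C\to(A\parallel B\to A\parallel (B\cup C))$,
\item Homogeneity: $A\parallel B\to (A+t)\parallel(B+t)$.
\end{enumerate}
The first four are from~\cite{gpp91}. The last is the coalition form of an axiom of~\cite{np14}.

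\section{Soundness}\label{soundness}

\begin{lemma}\label{necessary}
If a game displays $X$, then $X$ is a subshift that contains a constant profile. If the pay-offs are rational, then $X$ is effective.
\end{lemma}
\begin{proof}
Call a pattern $P$ impossible if, for some $n$, there is no mixed profile in which the actions $P$ are taken with certainty and all players in $[-n,n]^d$ best respond. Translates of equilibria are equilibria, so no element of $X$ contains a translate of an impossible pattern. Conversely, if $x$ contains no impossible pattern, then by compactness some equilibrium has actions $x$. Thus, $X$ is a subshift. For rational pay-offs, the condition on $P$ and $n$ is a first-order sentence about the ordered field of reals, and so it is decidable~\cite{t51}. Hence, the impossible patterns can be enumerated.

By Kakutani's fixed point theorem, some distribution on $S$ is a best response to $2d$ independent copies of itself. It gives an equilibrium with a constant action profile.
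\end{proof}

\begin{lemma}[soundness]
Every provable formula is true in every game that displays a set.
\end{lemma}
\begin{proof}
The first three axioms are immediate from Definition~\ref{true}, and Homogeneity follows from Lemma~\ref{necessary}. For Exchange, first combine $x'$ on $A$ with $x''$ on $B$. Then combine the result on $A\cup B$ with $x''$ on $C$.
\end{proof}

\section{Universality}\label{universality}

In this section we prove the converse of Lemma~\ref{necessary}. We identify any alphabet of size $n$ with the set of numbers $\{1/n,2/n,\dots,1\}$.

\subsection{Polynomial systems}

\begin{definition}
A polynomial system has finitely many registers, each ranging over a compact interval with rational endpoints, and finitely many rules of two kinds:
\begin{enumerate}
\item formulas built by conjunction and disjunction from non-strict polynomial inequalities, with rational coefficients, in the values of the registers at sites $t,t+\e_1,\dots,t+\e_d$,
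\item equations $c_t=\gamma$, where $c$ is a register and $\gamma$ is a real number, called a parameter.
\end{enumerate}
A run assigns values to all registers at all sites so that the rules hold for each $t\in\Z^d$. A system with a distinguished register $x$ defines the set of all profiles $\langle x_t\rangle_{t\in\Z^d}$ that occur in its runs.
\end{definition}

A rule can confine a register to a finite set of rationals, and other rules can then branch on its value. Since ranges are compact and rules are closed conditions, a run exists whenever the rules can be satisfied on arbitrarily large boxes.

A system is {\em normal} if each rule is an equation $E(a_t,a_{t+\e_i})=0$, where $a_t$ is the vector of all registers at $t$ and $E$ is affine in each of its two vector arguments.

\begin{lemma}\label{normal}
Every polynomial system can be effectively converted into a normal system that defines the same set. The conversion leaves the rules $c_t=\gamma$ unchanged and does not depend on the values of the parameters.
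\end{lemma}
\begin{proof}
Add registers that copy to site $t$ the values at $t+\e_1,\dots,t+\e_d$. Each original rule of the first kind then concerns a single site. Minimum and maximum can be expressed through absolute value, so the rule has the form $F\ge0$, where $F$ is built from registers and rationals by sums, products, and absolute values. Give each subterm its own register with a sufficiently large range. Express $c=|b|$ by $c^2=b^2$, and $F\ge0$ by $F=c$, in both cases with a nonnegative range for $c$. All equations now have degree at most two. Finally, for each register $b$ add a register $b'$ with the rule $b'_{t+\e_1}=b_t$, and replace each product $c_tb_t$ by $c_tb'_{t+\e_1}$.
\end{proof}

\subsection{Game $G(\mathcal P)$}

A player will compare two of her neighbors, who are two steps apart. For this reason we group actions into {\em blocks}, which are functions $\{0,1\}^d\to\Sigma$. For a subshift $X\subseteq\Sigma^{\Z^d}$, let
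$$X^{[2]}=\{\langle x|_{2t+\{0,1\}^d}\rangle_{t\in\Z^d}\;|\;x\in X\}.$$
This is a subshift over the alphabet of blocks, and it is effective if $X$ is. Let $\mathcal P$ be a normal system that defines $X^{[2]}$.

\begin{definition}
Game $G(\mathcal P)$ has three kinds of strategies.
\begin{enumerate}
\item The strategy {\em quit} always pays $0$.
\item A {\em working} strategy is a vector of register values in which the distinguished register holds a block and every other register is at an endpoint of its range. The block of player $t$ is viewed as a pattern on $t+\{0,1\}^d$, and her action is its entry at $t$. The strategy pays $0$ if all her neighbors work and their blocks agree with hers on overlaps. Otherwise it pays $-1$.
\item For each rule $E(a_t,a_{t+\e_i})=0$ there are two {\em objections}. If all neighbors work, they pay $E(s,s')$ and $-E(s,s')$, where $s$ and $s'$ are the strategies of players $t-\e_i$ and $t+\e_i$. Otherwise they pay $-1$.
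\end{enumerate}
The actions of the non-working strategies may be chosen arbitrarily.
\end{definition}

\begin{lemma}\label{game lemma}
The profile in which everybody quits is an equilibrium of $G(\mathcal P)$. In every other equilibrium, all players work and take one action with certainty. The action profiles of these other equilibria form the set $X$.
\end{lemma}
\begin{proof}
If a player fails to work with positive probability, then all working strategies of her neighbors have negative expected pay-off. Hence, the neighbors work with probability zero. Repeating this argument, we see that nobody works. In such a profile, quitting is the only best response.

Now let all players work with certainty, and let $\bar\mu_t$ be the mean of the vector chosen by player $t$. Objections have expected pay-offs $\pm E(\bar\mu_{t-\e_i},\bar\mu_{t+\e_i})$, because the neighbors are independent and $E$ is affine in each argument. Therefore, the profile is an equilibrium if and only if adjacent blocks agree with probability one and all these expectations are zero.

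Each entry of a block is shared with a neighbor, and independent random variables that are equal with probability one are constant. So in an equilibrium all blocks are certain, and they are the restrictions of the action profile $x$. Furthermore, $\langle\bar\mu_{2t}\rangle_{t\in\Z^d}$ is a run of $\mathcal P$. Thus, $x\in X$.

Conversely, let $x\in X$. By translation invariance, the blocks of $x$ along each coset of $2\Z^d$ form an element of $X^{[2]}$. Choose a corresponding run for each coset. The value of each register other than the distinguished one is a mixture of the endpoints of its range. Hence, these runs are the means of a profile of working strategies, and this profile is an equilibrium.
\end{proof}

Our task is now to define an arbitrary subshift by a polynomial system.

\subsection{Clocks}\label{clocks}

Sections~\ref{clocks}--\ref{stacks} are one-dimensional, and we refer to sites as times. Let $M_0,M_1,\ldots\ge15$ be integers, to be chosen in Section~\ref{choice}. Put $\theta_{-1}=1$ and
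$$\frac{\theta_k}{\theta_{k-1}}=\cfrac1{M_k-\cfrac1{M_{k+1}-\cdots}}\in(0,1/2).$$
Put also $\alpha=\theta_0$, $q_{-1}=0$, $q_0=1$, and $q_{k+1}=M_kq_k-q_{k-1}$. Then $q_{k+1}\ge2q_k$ and $\theta_{k+1}=M_k\theta_k-\theta_{k-1}$. By induction,
$$q_k\alpha\equiv\theta_k,\qquad q_k\theta_{k-1}-q_{k-1}\theta_k=1.$$
In particular, $\alpha$ is irrational. Since $(M_k-1)\theta_k<\theta_{k-1}<M_k\theta_k$, the second identity gives
\begin{equation}\label{speed}
\frac1{M_k}<q_k\theta_k<\frac1{M_k-2}.
\end{equation}

\begin{definition}
A clock is a sequence of phases $\phi_t\in[0,1]$, $t\in\Z$, such that $\phi_{t+1}=\phi_t+\alpha-\chi_t$, where $\chi_t\in\{0,1\}$.
\end{definition}

A clock has an integer phase at most once. Let $I_k=(0,\theta_{k-1}]$ if the clock takes the value $1$, and $I_k=[0,\theta_{k-1})$ otherwise. Time $t$ is a {\em $k$-slot} if $\phi_t\in I_k$. Every time is a $0$-slot. The {\em level} of $t$ is the largest $k$ for which $t$ is a $k$-slot; it is infinite only if $\phi_t=0$. A {\em $k$-lap} is an interval $[t,t')$, where $t$ and $t'$ are consecutive $(k+1)$-slots. Since $\alpha$ is irrational, the $k$-laps partition $\Z$.

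\begin{lemma}\label{lap}
Let a $k$-lap begin at time $t$. For some $M'\in\{M_k-1,M_k\}$, its times of level $k$ are $t+jq_k$ for $1\le j<M'$, with phases $\phi_t+j\theta_k$, and the next $k$-lap begins at time $t+M'q_k-q_{k-1}$.
\end{lemma}
\begin{proof}
We prove the lemma together with the following claim, by induction on $k$. If $t$ is a $k$-slot and $\phi_t+\theta_k\in I_k$, then the next $k$-slot is $t+q_k$, with phase $\phi_t+\theta_k$. Otherwise, it is $t+q_k-q_{k-1}$, with phase $\phi_t+\theta_k-\theta_{k-1}\in I_{k+1}$.

For $k=0$ the claim is the definition of a clock. Assume it for $k$, and let $t$ be a $(k+1)$-slot. Let $M'$ be the least positive integer with $\phi_t+M'\theta_k\notin I_k$. The claim gives the stated description of the lap, and the next lap begins with phase $\phi_t+M'\theta_k-\theta_{k-1}$. Since $\theta_{k-1}=M_k\theta_k-\theta_{k+1}$, we have $M'=M_k$ if $\phi_t+\theta_{k+1}\in I_{k+1}$, and $M'=M_k-1$ otherwise. Substituting these values gives the claim for $k+1$.
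\end{proof}

\begin{lemma}\label{middle}
Let $t'$ lie in the $k$-lap that begins at $t$, and let $j=\lfloor(t'-t)/q_k\rfloor$. If $\|q_k\phi_{t'}\|\ge1/4$, then $M_k/4-3\le j\le3M_k/4$.
\end{lemma}
\begin{proof}
We have $q_k\phi_{t'}\equiv q_k\phi_t+(t'-t)\theta_k$ and $0\le\phi_t\le\theta_k$. By~(\ref{speed}), the right side of the congruence lies between $j/M_k$ and $(j+2)/(M_k-2)$. It is less than $5/4$, because $j<M_k$ and $M_k\ge15$. Hence, it lies in $[1/4,3/4]$, and the bounds follow.
\end{proof}

\subsection{Commands}

We will use eight {\em commands}, coded by the digits $0,\dots,7$. For each $k$, let a {\em program} $c_k(1)\dots c_k(M_k-1)$ be any word of commands. A sequence of commands $\langle y_t\rangle_{t\in\Z}$ {\em follows} a clock if $y_{t+jq_k}=c_k(j)$ for all $k$, $t$, and $j$ as in Lemma~\ref{lap}. Thus, the times of level $k$ in a $k$-lap spell out $c_k$, possibly without its last command.

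Let $U_0$ and $U'_0$ be empty words, and let
\begin{align*}
U_{k+1}&=U_k\,c_k(1)\,U_k\,c_k(2)\cdots U_k\,c_k(M_k-1)\,U'_k,\\
U'_{k+1}&=U_k\,c_k(1)\,U_k\,c_k(2)\cdots U_k\,c_k(M_k-2)\,U'_k.
\end{align*}
By induction, $U_k$ has length $q_k-1$, and $U'_k$ is its prefix of length $q_k-q_{k-1}-1$. If $y$ follows a clock, then, by Lemma~\ref{lap}, the commands strictly between consecutive $k$-slots form $U_k$ or $U'_k$, according to the distance between the slots. All these words are prefixes of one infinite word $U$, whose letter number $jq_k$ is $c_k(j)$.

The next lemma enforces all the programs at once without any computation.

\begin{lemma}\label{control}
There is a one-dimensional polynomial system with four parameters whose runs, restricted to registers $\phi$ and $y$, are exactly the pairs consisting of a clock and a sequence that follows it. Only the values of the parameters depend on the numbers $M_k$ and the programs.
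\end{lemma}
\begin{proof}
Take registers $\phi,\chi,y$, with the clock rule and the rule $y_t\in\{0,\dots,7\}$. Let $R=1000$. Add registers $\eta,\zeta^+,\zeta^-$ with range $[0,1]$ and rules
$$R\eta_t=y_{t+1}+\eta_{t+1},\qquad R\zeta^+_t=\chi_t+\zeta^+_{t+1},\qquad R\zeta^-_{t+1}=\chi_t+\zeta^-_t.$$
Their unique bounded solution is
$$\eta_t=\sum_{n\ge1}\frac{y_{t+n}}{R^{n}},\qquad\zeta^+_t=\sum_{n\ge1}\frac{\chi_{t+n-1}}{R^{n}},\qquad\zeta^-_t=\sum_{n\ge1}\frac{\chi_{t-n}}{R^{n}}.$$
Let $\eta_*$ be the number with base-$R$ digits $U$. Let $\zeta^\pm_*$ be the values of $\zeta^\pm_0$ for the clock $\phi^*_t=t\alpha-\lfloor t\alpha\rfloor$. The parameters are $\alpha,\eta_*,\zeta^+_*,\zeta^-_*$, and the last rule is
\begin{equation}\label{reference}
|\eta_t-\eta_*|\le16\max\{|\zeta^+_t-\zeta^+_*|,\;|\zeta^-_t-\zeta^-_*|\}.
\end{equation}

If two expansions with digits at most $7$ first differ in place $n$, then their difference is between $R^{-n}/2$ and $8R^{-n}$ in absolute value. Let $n^\pm\le\infty$ be the first place where $\zeta^\pm_t$ and $\zeta^\pm_*$ differ. Since $R/2>16\cdot8$, rule~(\ref{reference}) holds if and only if $y_{t+n}$ is the $n$-th letter of $U$ whenever $1\le n<\min\{n^+,n^-\}$.

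To find $n^\pm$, note that
\begin{align*}
\phi_{t+n}-\phi_t-\phi^*_n&=\sum_{0\le i<n}(\chi^*_i-\chi_{t+i}),\\
\phi_{t-n}-\phi_t-\phi^*_{-n}&=\sum_{1\le i\le n}(\chi_{t-i}-\chi^*_{-i}).
\end{align*}
For $n\ge1$ we have $0<\phi^*_{\pm n}<1$. So each of these integers is $0$ if $\phi_{t\pm n}>\phi_t$, and $-1$ otherwise. Thus, $n^\pm$ is the least $n\ge1$ with $\phi_{t\pm n}<\phi_t$.

Let $t$ have finite level $k$, and let $t+D$ be the next $k$-slot. Times that are not $k$-slots have larger phases than $t$. Hence, by Lemma~\ref{lap}, $n^-=q_k$ and $n^+\ge D$. Also, either $D=q_k$, or $t+D$ is a $(k+1)$-slot and $n^+=D\le q_k$. In both cases $\min\{n^+,n^-\}=D$. So~(\ref{reference}) says that the commands strictly between $t$ and the next $k$-slot form a prefix of $U$. If $t$ has infinite level, it says that the commands after $t$ form $U$.

These conditions hold if $y$ follows the clock. Conversely, apply them to the first time $t$ of a $k$-lap. Its level exceeds $k$, so the rest of the lap is a prefix of $U$. Therefore, $y_{t+jq_k}=c_k(j)$.
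\end{proof}

\subsection{Stacks and programs}\label{stacks}

A {\em stack} is a pair of registers $(v,\hat v)$ with range $[0,1]$. We call $v$ its value. Pushing a digit $a\in\{0,1\}$ is the step
$$(v,\hat v)\mapsto\left(\frac{a+v}2,\frac{2a+\hat v}3\right).$$
Popping $a$ is the inverse step, which is possible only if the result is in range. At most one digit can be popped, because popping $0$ requires $\hat v\le1/3$ and popping $1$ requires $\hat v\ge2/3$. Call a sequence of pushes and pops {\em balanced} if they match like opening and closing parentheses. Such a sequence can be executed from any state, and it restores that state exactly.

Our commands act on two stacks, with values $w$ and $v$. Command $y_t$ is executed between times $t$ and $t+1$.
\begin{enumerate}
\item $\cmd{one}$ and $\cmd{zero}$ push that digit on $w$, and $\cmd{undo}$ pops $w$.
\item $\cmd{guess}$ pushes an arbitrary digit on $v$, and $\cmd{drop}$ pops $v$.
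\item $\cmd{test}$, $\cmd{wait}$, and $\cmd{idle}$ change neither stack.
\end{enumerate}
Commands $\cmd{guess}$, $\cmd{drop}$, $\cmd{test}$, and $\cmd{wait}$, and the times at which they occur, are called {\em cutting}. The {\em multiplier} $m_t$ is $w_t$ if $t$ is cutting and $1$ otherwise. All of this can be expressed by rules of a polynomial system.

Program $c_k$ depends on integers $h=h_k>g=g_k\ge1$. It is
$$\cmd{one}\;\cmd{zero}^{2h}\;\cmd{guess}^h\;\cmd{test}\;\cmd{drop}^g\;\cmd{guess}^g\;\cmd{wait}\cdots\cmd{wait}\;\cmd{test}\;\cmd{drop}^h\;\cmd{undo}^{2h+1}\;\cmd{idle},$$
with as many commands $\cmd{wait}$ as make the length $M_k-1$. It is balanced for both stacks, with or without its last command. By induction, so are $U_k$ and $U'_k$. Therefore, within a $k$-lap, the commands of level $k$ act on the stacks as if there were no other commands between them.

Execute $U_k$ starting from $w=\hat w=0$, and let $\bar m_r$ be the multiplier at its $r$-th command, for $1\le r<q_k$. These rational numbers depend only on $c_0,\dots,c_{k-1}$. They are positive, because at each cutting command the digit $1$ pushed by its own program is still on the stack.

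\begin{lemma}\label{stack lemma}
Let the stacks execute a sequence that follows a clock.
\begin{enumerate}
\item If $a<b$ are the two tests of level $k$ in a $k$-lap, then $2^gv_a\equiv2^gv_b$.
\item If $t$ is a cutting time of level $k$, then $2^{-2h-1}\le m_t=w_t\le2^{-2h}$, and $|m_{t+r}-\bar m_r|\le2^{-2h}$ for $1\le r<q_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Between the two tests, only the top $g$ digits of $v$ are replaced. At a cutting time of level $k$, the top digits of $w$ are $2h$ zeros followed by a one. Such a time is not the last time of level $k$ in its lap, so it is followed by the word $U_k$. This word starts with $w_{t+1}=w_t$. Since it is balanced, the value of $w$ after any prefix is an affine function of $w_t$ with slope in $(0,1]$.
\end{proof}

\subsection{Keys and the choice of parameters}\label{choice}

We need a quantitative form of Kronecker's approximation theorem.

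\begin{lemma}\label{kronecker}
Let $\kappa_1,\dots,\kappa_n\in[0,1]$ be distinct, and let $Z\subseteq[1,2]$ be an interval of positive length. There is a constant $C$ such that for each $\varepsilon\in(0,1/2)$, each $N\ge C\varepsilon^{-n(n+1)}$, and all reals $\tau_1,\dots,\tau_n$, some $z$ in the interior of $Z$ satisfies
$$\left\|\frac N{z+\kappa_j}-\tau_j\right\|<\varepsilon\qquad(1\le j\le n).$$
\end{lemma}
\begin{proof}
Let $f_a(z)=\sum_ja_j/(z+\kappa_j)$, and fix an interior point $z_0$ of $Z$. The linear map $a\mapsto(f_a^{(2)}(z_0),\dots,f_a^{(n+1)}(z_0))$ is invertible, because up to nonzero row and column factors its matrix is a Vandermonde matrix. By continuity, there are $c>0$ and an interval $Z'$ around $z_0$, interior to $Z$, with the following property. For each nonzero $a\in\Z^n$, some $r\in\{2,\dots,n+1\}$ satisfies $|f_a^{(r)}|\ge c$ throughout $Z'$.

Van der Corput's lemma~\cite[Chapter VIII, Proposition 2]{s93} states that if $r\ge2$ and a smooth real function $f$ satisfies $|f^{(r)}|\ge\Lambda>0$ on an interval, then the integral of $\exp(if)$ over this interval has absolute value at most $C_r\Lambda^{-1/r}$. Thus, for some $C'$, all $N\ge1$, and all nonzero $a\in\Z^n$,
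$$\left|\int_{Z'}\exp(2\pi iNf_a(z))\,dz\right|\le C'N^{-1/(n+1)}.$$
The function $\psi(y)=\prod_j\max\{0,1-\|y_j\|/\varepsilon\}$ has nonnegative Fourier coefficients. Their sum is $\psi(0)=1$, and the constant one is $\varepsilon^n$. Therefore,
$$\int_{Z'}\psi\left(\frac N{z+\kappa_1}-\tau_1,\dots,\frac N{z+\kappa_n}-\tau_n\right)dz\ge|Z'|\varepsilon^n-C'N^{-1/(n+1)}.$$
If $C$ is large enough, then this is positive, and so is the integrand at some point.
\end{proof}

We return to dimension $d$. Fix a subshift $X\subseteq\Sigma^{\Z^d}$, and write its family of forbidden patterns as a union of finite sets $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$. Let $\lambda_i=\exp(-\sqrt{p_i})$, where $p_i$ is the $i$-th prime. The numbers $\lambda_1,\dots,\lambda_d$ lie in $(0,1/2)$, and they are algebraically independent by the Lindemann--Weierstrass theorem.

We choose the programs, and nested intervals $Z_k$, by recursion, starting with $Z_0=[1,2]$. Suppose that $c_0,\dots,c_{k-1}$ and $Z_k$ are chosen. They determine $q=q_k$ and the numbers $\bar m_r$.

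\begin{definition}
A $k$-window is a pattern $P$ with domain $\prod_i[-r_i,-1]$, where $1\le r_1\le q$ and $r_2=\dots=r_d=q$. It is bad if it contains a translate of a pattern from $\mathcal F_k$. Its key is
$$\kappa(P)=\sum_{n\in\prod_i[1,r_i]}P(-n)\prod_{i=1}^d\bar\omega_i(n_i),\qquad\mbox{where}\quad\bar\omega_i(j)=\lambda_i^{j}\prod_{l=1}^{j-1}\bar m_{r_i-l}.$$
\end{definition}

The key lies in $[0,1]$. It is a polynomial in $\lambda_1,\dots,\lambda_d$ with one nonzero rational coefficient for each point of the domain. The coefficients determine first the domain and then the pattern. Hence, distinct $k$-windows have distinct keys.

For a candidate value $M$ of $M_k$, put
$$L=Mq,\qquad g=\lfloor\sqrt M\rfloor,\qquad\ell=\lceil\log_2(16L)\rceil,\qquad h=g+\ell.$$
Let $\tau(P)=1/(2L)$ if $P$ is bad and $\tau(P)=0$ otherwise. We choose $M$ and $Z_{k+1}$ so that:
\begin{enumerate}
\item[(a)] $M\ge15$, $2^g\ge d$, the number $q_{k+1}$ is odd, and $h\ge h_{k-1}+2$ if $k>0$;
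\item[(b)] program $c_k$ is defined, and $c_k(j)=\cmd{wait}$ for all integers $j$ with $M/4-3\le j\le3M/4+1$;
\item[(c)] $Z_{k+1}\subseteq Z_k$ is a closed rational interval of positive length at most $2^{-k}$, and for all $z\in Z_{k+1}$ and all $k$-windows $P$,
$$\left\|\frac{2^g}{z+\kappa(P)}-\tau(P)\right\|<\frac{2^{-\ell}}{2L}.$$
\end{enumerate}
Since $q$ is odd and $h=o(M)$, conditions (a) and (b) hold for all large $M$ of the right parity. The keys do not depend on $M$, the accuracy required in (c) exceeds $1/(64M^2q^2)$, and $2^g$ grows faster than every power of $M$. So Lemma~\ref{kronecker} provides (c) for all large $M$.

This completes the recursion. Let $z$ be the common point of the intervals $Z_k$. When a level $k$ is under discussion, $q,L,g,\ell,h$ denote the values chosen for that level.

\subsection{System $\mathcal P_X$}

For each direction $i\le d$, system $\mathcal P_X$ has two {\em tracks}. A track consists of a copy of the system of Lemma~\ref{control}, a stack $w$ that executes its commands, and the multiplier $m$. It runs along direction $i$, and its registers are constant in all other directions. So their values at site $t$ depend only on the coordinate $t_i$. One more rule requires the phases of the two tracks of a direction to differ by exactly $1/2$.

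For each of the $2^d$ ways to select one track in every direction, the system has a {\em checker}. Denote the registers of the selected tracks by $\phi^i,y^i,w^i,m^i$. All checkers read the same distinguished register $x$, which is confined to $\Sigma$.

\begin{definition}
A checker has registers $\xi^1,\dots,\xi^d,\sigma$ with range $[0,1]$, a stack $v$, and the following rules, in which $\xi^0=x$.
\begin{enumerate}
\item $\xi^i_{t+\e_i}=\lambda_i(\xi^{i-1}_t+m^i_{t_i}\xi^i_t)$ for $1\le i\le d$.
\item $\sigma_{t+\e_1}\equiv\sigma_t+1/(z+\xi^d_t)$.
\item Along direction $1$, stack $v$ executes the commands $y^1$.
\item If site $t$ is armed, then $\|v_t-\sigma_t\|^2\le8w^1_{t_1}$.
\end{enumerate}
Here $t$ is armed if $y^1_{t_1}=\cmd{test}$ and, for each $i\ge2$, we have $y^i_{t_i}=\cmd{wait}$, $w^i_{t_i}<3w^1_{t_1}$, and $w^1_{t_1}<3w^i_{t_i}$.
\end{definition}

These rules have the permitted form. Congruences and distances to the nearest integer become finite disjunctions, because ranges are bounded. The strict inequalities occur only in the premise of an implication.

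Suppose that the commands at $t_1,\dots,t_d$ are $\cmd{test},\cmd{wait},\dots,\cmd{wait}$ and that these times have finite levels. Then {\em $t$ is armed if and only if these levels are equal}. Indeed, by Lemma~\ref{stack lemma} and condition (a), the values of $w$ at two cutting times differ by a factor of at most $2$ if the levels are equal, and at least $8$ if they are not.

\begin{definition}
A $k$-batch of a checker is a set of sites $[a,b)\times\{t_2\}\times\dots\times\{t_d\}$, where $a<b$ are the two tests of level $k$ in a $k$-lap of the first track, and each $t_i$ is a time of level $k$ with $y^i_{t_i}=\cmd{wait}$.
\end{definition}

We write $\sigma_a,v_a$ and $\sigma_b,v_b$ for the values at $(a,t_2,\dots,t_d)$ and $(b,t_2,\dots,t_d)$. Both of these sites are armed, and by Lemma~\ref{stack lemma} the tolerance in rule 4 at these sites satisfies
\begin{equation}\label{tolerance}
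2\cdot2^{-h}\le\sqrt{8w^1}\le3\cdot2^{-h}.
\end{equation}

For a site $t$ of the batch, let $t_i-r_i$ be the last $k$-slot before $t_i$ on the $i$-th selected track. By the form of $c_k$, it is a cutting time of level $k$. Also, $1\le r_1\le q$ and $r_i=q$ for $i\ge2$. The {\em window at $t$} is the $k$-window $P_t$ on $\prod_i[-r_i,-1]$ given by $P_t(-n)=x_{t-n}$.

\begin{lemma}\label{drift}
Suppose that the rules of the tracks and rules 1 and 2 of a checker hold. If exactly $\nu$ sites of a $k$-batch have bad windows, then $\nu<L$ and
$$\left\|2^g(\sigma_b-\sigma_a)-\frac\nu{2L}\right\|\le2^{-\ell}.$$
\end{lemma}
\begin{proof}
The unique bounded solution of rule 1 satisfies
$$\xi^d_t=\sum_{n_1,\dots,n_d\ge1}x_{t-n}\prod_{i=1}^d\omega_i(n_i),\qquad\mbox{where}\quad\omega_i(j)=\lambda_i^j\prod_{l=1}^{j-1}m^i_{t_i-l}.$$
Let $t$ belong to the batch. Take the weights $\bar\omega_i$ of the window $P_t$, and put $\bar\omega_i(j)=0$ for $j>r_i$. By Lemma~\ref{stack lemma},
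$$|\omega_i(j)-\bar\omega_i(j)|\le2^{-j}(j-1)2^{-2h}.$$
Indeed, for $j\le r_i$ we compare two products of $j-1$ factors from $[0,1]$, and corresponding factors differ by at most $2^{-2h}$. For $j>r_i$, the product in $\omega_i(j)$ includes the factor $m^i_{t_i-r_i}\le2^{-2h}$.

Thus, $\sum_j|\omega_i(j)-\bar\omega_i(j)|\le2^{-2h}$. Each of the sums $\sum_j\omega_i(j)$ and $\sum_j\bar\omega_i(j)$ is at most $1$. Replacing the weights in one direction at a time, we obtain $|\xi^d_t-\kappa(P_t)|\le d\,2^{-2h}$. Since $z\ge1$,
$$\left|\frac{2^g}{z+\xi^d_t}-\frac{2^g}{z+\kappa(P_t)}\right|\le d\,2^{-g}2^{-2\ell}\le\frac{2^{-\ell}}{16L}.$$
Together with (c), this gives $\|2^g/(z+\xi^d_t)-\tau(P_t)\|\le2^{-\ell}/L$. The batch has fewer than $L$ sites. Summing over them and using rule 2 finishes the proof.
\end{proof}

\subsection{Main property of system $\mathcal P_X$}

\begin{theorem}\label{system theorem}
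For every subshift $X\subseteq\Sigma^{\Z^d}$, the polynomial system $\mathcal P_X$ defines $X$. For fixed $d$ and $\Sigma$, this system depends on $X$ only through the values of five parameters.
\end{theorem}
\begin{proof}
The five parameters are $\alpha,\eta_*,\zeta^+_*,\zeta^-_*$, and $z$. We show that $x$ occurs in a run if and only if $x\in X$.

\noindent$(\Rightarrow)$ First, we claim that in a run no batch has a bad window. By rule 4 and~(\ref{tolerance}), both $\|v_a-\sigma_a\|$ and $\|v_b-\sigma_b\|$ are at most $3\cdot2^{-h}$. By Lemma~\ref{stack lemma}, $2^gv_a\equiv2^gv_b$. Hence, $\|2^g(\sigma_b-\sigma_a)\|\le6\cdot2^{-\ell}$. By Lemma~\ref{drift},
$$\frac\nu{2L}=\left\|\frac\nu{2L}\right\|\le7\cdot2^{-\ell}\le\frac7{16L}.$$
Therefore, $\nu=0$.

Now suppose that a forbidden pattern occurs in $x$ inside a finite box $J_1\times\dots\times J_d$. Fix $a_i\in J_i$. Since $q_k$ is odd and the phases of the two tracks differ by $1/2$, for each $k$ and $i$ one of the tracks of direction $i$ satisfies $\|q_k\phi_{a_i}\|\ge1/4$. There are finitely many checkers. So there are a checker and an infinite set $W$ of levels such that $\|q_k\phi^i_{a_i}\|\ge1/4$ for all $i$ and all $k\in W$.

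On the $i$-th selected track, each time $a'\in J_i$ has finite level. Otherwise, $\phi^i_{a'}=0$, and $q_k\phi^i_{a_i}\equiv(a_i-a')\theta_k$ would tend to zero. Take $k\in W$ so large that the forbidden pattern belongs to $\mathcal F_k$ and no $J_i$ contains a $k$-slot. By Lemma~\ref{middle} and condition (b), each $J_i$ lies between two consecutive times $t_i-q$ and $t_i$ of level $k$, both with command $\cmd{wait}$. Then $t=(t_1,\dots,t_d)$ belongs to a $k$-batch, and the window at $t$ is bad. This contradicts the claim.

\noindent$(\Leftarrow)$ Let $x\in X$. In each direction take the clocks with phases congruent to $t\alpha+1/4$ and $t\alpha+3/4$, and the command sequences that follow them. All times have finite levels. So every finite interval lies strictly between two consecutive $K$-slots, for some $K$. The commands between these slots are balanced and can be executed. By compactness, each stack $w$ has an execution on all of $\Z$. In each checker, define $\xi^1,\dots,\xi^d$ by rule 1. On every line parallel to $\e_1$, define $\sigma$ by rule 2, starting from an arbitrary value at one site.

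It remains to choose the guesses on each such line. By compactness again, it suffices to do so strictly between two consecutive $K$-slots. The armed sites of this stretch come in pairs $a<b$, each pair bounding a $k$-batch for some $k<K$. No window is bad, so by Lemma~\ref{drift},
\begin{equation}\label{no drift}
\|2^g(\sigma_b-\sigma_a)\|\le2^{-\ell}.
\end{equation}
We choose guesses from left to right, using for each batch only the guesses of level $k$ in its own lap. Guesses that belong to no batch are arbitrary.

The first $h$ guesses become the top digits of $v_a$. Choose them so that $|v_a-\sigma_a|\le2^{-h}$, whatever lies below them. By~(\ref{no drift}), we then have $\|2^g(\sigma_b-v_a)\|\le2\cdot2^{-\ell}$. The next $g$ guesses replace the top $g$ digits, and they can make $v_b-v_a$ congruent to any multiple of $2^{-g}$. Hence, they can be chosen so that $\|v_b-\sigma_b\|\le2\cdot2^{-h}$. By~(\ref{tolerance}), rule 4 holds at both sites.
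\end{proof}

\subsection{Removing real parameters}

A run has no first site, so a machine simulated by a run cannot be assumed to start in its initial configuration. Following Hooper~\cite{h66}, we make it start fresh copies of its computation recursively.

\begin{lemma}\label{hooper}
From an algorithm that computes a real number $\gamma\in[0,1]$, one can construct a one-dimensional polynomial system without parameters that has a run, and that has a register equal to $\gamma$ at all times in all runs.
\end{lemma}
\begin{proof}
Consider machines with finite control, finitely many stacks, and a register $c\in[0,1]$ that never changes. An instruction pushes a digit, or pops a digit and branches on it, or {\em compares}, that is, requires $|c-v|\le w$ for two designated stacks. Such a machine is a polynomial system whose runs are its two-way infinite computations.

Stack machines simulate Turing machines. So there is a deterministic machine $T$ that, from its initial state, computes forever, pops only digits that it has pushed, and makes one comparison for each $n\ge2$. At that comparison, the top $n$ digits of $v$ represent a number within $2^{-n}$ of $\gamma$, and the top digits of $w$ are $n-2$ zeros followed by a one. Whatever lies deeper, $|v-\gamma|\le2^{1-n}\le w\le2^{2-n}$. Thus, $c=\gamma$ passes all comparisons, and no other value does.

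Our machine has the stacks of $T$, a log stack, a stack of return addresses, and two counter stacks. The operation {\em step} reads the top record of the log, executes the next instruction of $T$, and pushes a record of this instruction and of the digit popped, if any. The operation {\em unstep} pops a record and reverses its instruction. Records have fixed length, and malformed records are ignored. So both operations take a bounded number of instructions in every configuration. The machine consists of the following procedure $Run(A,B)$, where $A$ and $B$ are the two counters in either order.
\begin{enumerate}
\item Push $0$ on $B$, and push on the log a record of the initial state of $T$.
\item While popping $A$ yields $1$: step; call $Run(B,A)$; push $1$ on $B$.
\item Push $0$ on $A$.
\item While popping $B$ yields $1$: call $Run(B,A)$; unstep; push $1$ on $A$.
\item Pop a record from the log and return.
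\end{enumerate}
A return address is one bit that selects line 2 or line 4. The order of the counters is kept in the finite control, and it is reversed at each call and each return.

The {\em budget} of a call is the number of consecutive ones, possibly infinite, that can be popped from its first argument. In a run, a call with finite budget $n$ executes the first $n$ instructions of $T$, and then returns with all stacks restored. This follows by induction on $n$, because its inner calls have budgets $0,\dots,n-1$ and then $n-1,\dots,0$. If $c=\gamma$ and the counter begins with $n$ ones followed by a zero, then no instruction of such a call is blocked. Thus, there are arbitrarily long finite computations, and by compactness there is a run.

We are left to show that every run contains calls with arbitrarily large finite budgets, since then $c$ passes all comparisons of $T$. A call with infinite budget makes such calls in line 2. So suppose that the budgets of all calls after time $0$ are bounded by a finite number. Each of these calls returns and restores the stacks, and we may treat it as an instruction that does nothing. The loop in line 2 terminates, because each iteration raises the budget of its call by one. The loop in line 4 terminates, because each iteration lowers it by one. Hence, the machine reaches line 5, returns into line 2 or line 4, reaches line 5 again, and so on infinitely often.

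Let $b$ be the number of ones on top of $A$ at one of these returns. This stack is $B$ for the procedure that is resumed. That procedure pushes one pending digit $1$, on $B$ or on $A$, and in line 4 it transfers all the ones from the top of $B$ to $A$. So at the next return there are at least $b+1$ ones on top of $A$. Moreover, if $b\ge1$, then the transfer includes a call with budget at least $b-1$. Therefore, the budgets are unbounded, which is a contradiction.
\end{proof}

\begin{lemma}\label{effective}
From an algorithm that enumerates forbidden patterns of a subshift $X$, one can construct a polynomial system without parameters that defines $X$.
\end{lemma}
\begin{proof}
Let $\mathcal F_k$ consist of the patterns enumerated within $k$ steps. The keys are computable reals, so the strict inequalities in condition (c) can be confirmed in finite time when they hold. Hence, suitable $M_k$ and $Z_{k+1}$ can be found by search. Then $z$, $\alpha$, and $\eta_*$ are computable. So are $\zeta^\pm_*$, because $\chi^*_t=\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor$ and $\alpha$ is irrational. In $\mathcal P_X$, replace each parameter rule, including those for $\lambda_1,\dots,\lambda_d$, by a copy of the system of Lemma~\ref{hooper} running along direction $1$. For $z$, apply that lemma to $z-1$.
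\end{proof}

\subsection{Universality: final steps}

\begin{theorem}[universality]\label{main}
For each $d\ge1$ and each finite set $\Sigma$ there is a number $K$ such that the following are equivalent for $X\subseteq\Sigma^{\Z^d}$:
\begin{enumerate}
\item $X$ is displayed by a cellular game,
\item $X$ is a subshift that contains a constant profile,
\item $X$ is displayed by a cellular game with at most $K$ strategies.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, 3 implies 1, and 1 implies 2 by Lemma~\ref{necessary}. Assume 2. By Theorem~\ref{system theorem} and Lemma~\ref{normal}, the subshift $X^{[2]}$ is defined by a normal system $\mathcal P$ that depends on $X$ only through five parameters. Thus, the number of strategies of $G(\mathcal P)$ depends only on $d$ and $\Sigma$. Give the non-working strategies the action of a constant profile in $X$. By Lemma~\ref{game lemma}, the game displays $X$.
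\end{proof}

\begin{theorem}\label{main rational}
A set $X\subseteq\Sigma^{\Z^d}$ is displayed by a cellular game with rational pay-offs if and only if it is an effective subshift that contains a constant profile.
\end{theorem}
\begin{proof}
Repeat the previous proof with Lemma~\ref{effective} in place of Theorem~\ref{system theorem}. If $\mathcal P$ has no parameters, then $G(\mathcal P)$ has rational pay-offs.
\end{proof}

In the next theorem, players $a$ and $b$ are interchangeable if for any equilibria $\mu'$ and $\mu''$ there is an equilibrium $\mu$ with $\mu_a=\mu'_a$ and $\mu_b=\mu''_b$.

\begin{theorem}\label{undecidable}
Fix any $a,b\in\Z$. For one-dimensional cellular games with rational pay-offs, it is undecidable whether the mixed equilibrium is unique, and it is undecidable whether players $a$ and $b$ are interchangeable.
\end{theorem}
\begin{proof}
Given a Turing machine, let $X$ be the subshift over a one-letter alphabet in which the letter is forbidden if the machine halts. Using Lemmas~\ref{effective} and~\ref{normal}, construct a normal system $\mathcal P$ without parameters for $X^{[2]}$, and apply Lemma~\ref{game lemma}. If the machine halts, then $G(\mathcal P)$ has one equilibrium, and any two players are interchangeable. Otherwise, everybody quits in one equilibrium and everybody works in another, while in no equilibrium does $a$ quit and $b$ work.
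\end{proof}

\section{Completeness}\label{completeness section}

Let $\Gamma$ be a maximal consistent set of formulas. A finite set $C\subseteq\Z^d$ is {\em tight} if it has no partition into nonempty sets $C_1,C_2$ with $C_1\parallel C_2\in\Gamma$. The next lemma is the minimality argument of~\cite{gpp91}.

\begin{lemma}\label{tight}
$A\parallel B\notin\Gamma$ if and only if some tight subset of $A\cup B$ meets both $A$ and $B$.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ By Monotonicity and Symmetry.

\noindent$(\Rightarrow)$ Take a minimal pair $A'\subseteq A$, $B'\subseteq B$ with $A'\parallel B'\notin\Gamma$. Both sets are nonempty, by Empty Set and Symmetry. Suppose that $A'\cup B'$ has a partition into nonempty sets with $C_1\parallel C_2\in\Gamma$. Let $A_j=A'\cap C_j$ and $B_j=B'\cap C_j$. By minimality, $A_j\parallel B_j\in\Gamma$ for $j=1,2$. By Exchange and Symmetry, $\Gamma$ contains $A_1\parallel(B'\cup A_2)$ and $A_2\parallel(B'\cup A_1)$. Hence, it contains $(B'\cup A_2)\parallel A_1$ and $B'\parallel A_2$. By Exchange, $B'\parallel A'\in\Gamma$, which contradicts the choice of the pair. So $A'\cup B'$ is tight.
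\end{proof}

\begin{theorem}[strong completeness]\label{completeness}
For each $d\ge1$ there is a number $K$ such that every consistent set of formulas is true in some cellular game that has real pay-offs, three actions, and at most $K$ strategies, and that displays a set.
\end{theorem}
\begin{proof}
Extend the given set to a maximal consistent set $\Gamma$. Call the actions $0$, $1$, and $2$. For each tight set $C$ and any two distinct $a,b\in C$, forbid the pattern on $C$ that has $2$ at $a$ and $b$ and has $1$ elsewhere. By Homogeneity, this family is closed under translations. The resulting subshift $X$ contains the zero profile. By Theorem~\ref{main}, it is displayed by a game $G$ with at most $K$ strategies. By induction on formulas, it suffices to prove that $G\vDash A\parallel B$ if and only if $A\parallel B\in\Gamma$.

Let $A\parallel B\in\Gamma$ and $x',x''\in X$. Let $x$ agree with $x'$ on $A$, agree with $x''$ on $B$, and be zero elsewhere. The domain of a forbidden pattern in $x$ would be a tight subset of $A\cup B$. By Lemma~\ref{tight}, it would lie within $A$ or within $B$, so the pattern would occur in $x'$ or in $x''$. Thus, $x\in X$.

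Let $A\parallel B\notin\Gamma$. By Lemma~\ref{tight}, some tight set $C\subseteq A\cup B$ contains points $a\in A$ and $b\in B$. Take the corresponding forbidden pattern, restrict it to $C\cap A$ and to $C\cap B$, and extend both restrictions by zeros. Each of the two profiles contains the action $2$ only once, and so belongs to $X$. No element of $X$ agrees with the first on $A$ and with the second on $B$.
\end{proof}

\section{Conclusion}\label{conclusion}

We have characterized the sets of action profiles that mixed equilibria of cellular games can display, for real and for rational pay-offs and in every dimension. Nearest-neighbor interaction and a bounded number of strategies impose no restriction beyond closedness, translation invariance, and the presence of a constant profile.

Two limitations suggest further questions. First, our games rely on exact indifference and exact equilibria, and we do not know which sets can be displayed in a way that survives small changes of the pay-offs. Second, Theorem~\ref{completeness} concerns actions. Entire mixed strategies obey an additional principle: two equilibria of a chain that agree on two adjacent players can be glued there. We leave open the logic of coalition interchangeability for entire strategies.

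\end{document}
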